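# On the uncomputability of expectation in weakly coupled Poisson networks with algebraic weights

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how far error bounds for inference in layered Bayesian networks with weights of order $1/N$ can be extended to unbounded variables. For Poisson nodes with the canonical link, no algorithm has such a bound beyond two layers. With three layers, a fixed sufficiently large width, no evidence, and arbitrarily small weights and intercepts in $\mathbb{Q}(\sqrt2)$, it is undecidable whether the mean of an output node is close to 1 or is large, even under the promise that it is finite. Deciding whether it is finite is $\Sigma^0_2$-complete. With rational parameters the mean is computable at every depth. It is then NP-hard to approximate with additive error below $1/2$, even when every node has mean between $1/2$ and $7$.

## 1 Introduction

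Approximate inference in Bayesian networks is intractable in general (Dagum and Luby, 1993), so error guarantees require assumptions. A productive one is weak coupling: each layer has $N$ nodes and each weight is at most $\tau/N$ in absolute value. Kearns and Saul (1998, 1999) obtained vanishing error for binary networks of this kind, and Ng and Jordan (2000) improved the rate for two layers.

Nguyen and Jordan (2003) took up networks of any fixed depth built from generalized linear models, including models for unbounded variables such as the Poisson. They argue that conditional expectations concentrate from layer to layer. Their Theorem 5 states that a polynomial-time algorithm, MF($k$), approximates output expectations with error $O(((\ln N)^3/N)^{(k+1)/2})$.

One might hope to sharpen this rate. We show that, for unbounded variables, no rate is attainable in this generality, by MF($k$) or by any other algorithm. The argument for their Theorem 5 charges an error of $O(1)$ to the rare event on which concentration fails. This is valid for bounded variables. For Poisson variables, the contribution of that event can encode the halting problem. We find the following picture for the mean of an output node, where we allow intercepts that obey the same bound $\tau/N$ as the weights.

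| Layers | Parameters | Output mean |
|---|---|---|
| 2 | arbitrary | closed form |
| 3 or more | rational | computable, but NP-hard to approximate even when all means lie in $[1/2,7]$ (Theorems 10 and 11) |
| 3 or more | in $\mathbb{Q}(\sqrt2)$ | no algorithm approximates it, even when it is finite and $N$ is a large constant (Theorem 7) |

It has long been known that positive log-linear interactions between counts can cause divergence (Besag, 1974). The hardness found here persists when the mean is finite. Earlier lower bounds for hybrid networks give NP-hardness of conditional queries (Lerner and Parr, 2001). The uncomputability results for inference that we know of use much richer models. Ackerman, Freer and Roy (2011) condition general computable distributions. Kaminski, Katoen and Matheja (2019) treat probabilistic programs with loops, and show that finiteness of the expected running time is $\Sigma^0_2$-complete. Baeumer and Kresin (2026) prove that stationarity is undecidable for signed ReLU Hawkes processes, which are recurrent and run for unbounded time. We reach the same degree of undecidability as for general programs by composing Poisson regression twice.

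On the arithmetic side, Richardson (1968) encodes integers in real expressions using the sine function, and Hieronymi (2010) defines them from two independent multiplicative groups using the full first-order language. Neither device is available in a Poisson network. We store data in small numbers $p-q\sqrt2$, as Hieronymi, Nguyen and Pak (2018) do in a decidable linear setting. The new step is to use the Poisson tail probability to force one such number to be a unit of $\mathbb{Z}[\sqrt2]$.

Section 2 shows how a weakly coupled network can test constraints. Section 3 prepares a system of Diophantine equations, and Section 4 combines the two to prove uncomputability. Section 5 treats rational parameters, and Section 6 concludes.

## 2 Poisson networks

A *Poisson network* has $L$ layers of $N$ nodes. The inputs $X^1_i$ are independent Poisson variables with positive rational means, which equal 1 in all our constructions. Given the earlier layers, the nodes of layer $l$ are independent, with

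$$X_i^l\sim \mathrm{Poisson}(e^{\eta_i^l}),\qquad \eta_i^l=\theta_{i0}^{l-1}+\sum_{j=1}^N\theta_{ij}^{l-1}X_j^{l-1}.$$

The network is *$\tau$-weak* if all parameters $\theta$ have absolute value at most $\tau/N$. The intercept, which amounts to a parent fixed at 1, is our only addition to the model of Nguyen and Jordan. We write $Y$ for a designated output node and $\eta_Y$ for its predictor. The set $\mathbb N$ contains 0, and $|z|$ is the $\ell_1$ norm of a vector $z$.

If $X$ is Poisson with mean $\mu$, then

$$Ee^{\theta X}=\exp\{\mu(e^\theta-1)\}.\tag{1}$$

This gives $EY$ in closed form when $L=2$. For $L=3$, take unit input means, zero intercepts and all weights equal to $\tau/N$. The inputs sum to $s$ with probability $\exp\{-O(s\ln s)\}$, and by (1) the conditional mean of $Y$ is then at least $\exp(\tau e^{\tau s/N})$. So $EY=\infty$ for every $N$. To obtain finite means that are hard to compute, we must control which inputs receive a large conditional mean.

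Let $z\in\mathbb N^d$ have first coordinate $t$. A *test* is a finite sum of terms $\pm e^{\ell(z)}$, where each $\ell$ is a linear form. Fix tests $G_j$, with $m_j$ terms each, and affine forms $\Phi_1,\dots,\Phi_I$ in $z$ with integer coefficients. Let $C\ge5$ be an integer such that all coefficients of the linear forms in the tests are at most $(C-1)/2$ in absolute value, and put

$$m=2+4(I+d)+\sum_j m_j^2 .$$

**Lemma 1** *Let $\lambda\ge1$ and $W\ge4m$ be integers, and put $M=C\lambda W$. Let $b\ge2M$ be an integer bounding the absolute values of all coefficients of the $\Phi_i$, and let $\beta\in[b,2b]$ be rational. For every $N\ge\lambda m$ there is a three-layer network of width $N$ with the following properties.*

*(a) Its parameters are at most $2/(\lambda W)$ in absolute value, and lie in the field generated by the coefficients of the linear forms in the tests.*

*(b) All nodes other than $Y$ have mean in $[1/2,2]$. Moreover, $E|\eta_Y|\le2m/W$ and $EY\ge1-2m/W$.*

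*(c) There are $2d$ disjoint blocks of $\lambda$ inputs whose sums $(z,Z)\in\mathbb N^d\times\mathbb N^d$ satisfy $E(Y|z,Z)=e^{cS(z,Z)}$, where $1/W\le c\le2/W$. If $Z=Mz$ and all $\Phi_i(z)=0$, then*

$$S(z,Z)=e^t\Big(1-e^{2(\beta-t)/(Mb)}-\sum_jG_j(z)^2\Big).\tag{2}$$

*At all other points, $S\le0$.*

**Proof:** Put $T=Z_1/M$ and define

$$S=e^T\Big(1-e^{2(\beta-T)/(Mb)}-\sum_jG_j(Z/M)^2-e^{2T}\sum_\Phi\big(e^{\Phi/(Mb)}-1\big)^2\Big),$$

where $\Phi$ runs over the forms $\Phi_i(z)$ and $Z_k-Mz_k$. Equation (2) is immediate. If $T\le\beta$, then $S\le0$. Suppose that $T>\beta$ and some $\Phi$ is a nonzero integer. The inequality

$$|e^x-1|\ge\tfrac12\min(|x|,1)\tag{3}$$

gives $e^T|e^{\Phi/(Mb)}-1|\ge e^b/(2Mb)\ge e^b/b^2\ge1$, so again $S\le0$.

Expanding gives $S=\sum_{i=1}^m\sigma_ie^{\ell_i(z,Z)}$ with $\sigma_i=\pm1$. Each $\ell_i$ is affine, with coefficients at most $w:=C/M=1/(\lambda W)$ in absolute value. For each $i$ create $\lambda$ hidden nodes, with predictor $\ell_i$ if $\sigma_i=1$ and $\ell_i+w$ if $\sigma_i=-1$. Connect them to $Y$ with weight $\sigma_iw$, and set all remaining parameters to zero. Since $(e^{-w}-1)e^w=-(e^w-1)$, equation (1) gives (c) with $c=\lambda(e^w-1)$. Part (a) holds by construction.

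By (1), the logarithm of a hidden mean is at most $2w+4d\lambda w\le m/W\le1/4$ in absolute value. Hence $E|\eta_Y|\le2\lambda mw=2m/W$, and $EY=Ee^{\eta_Y}\ge1+E\eta_Y\ge 1-2m/W$. ■

## 3 Diophantine equations with controlled solutions

Let $\mathcal O=\mathbb Z[\sqrt2]$. For $\xi=p-q\sqrt2$ write $\xi'=p+q\sqrt2$ and

$$\operatorname{Nm}\xi=\xi\xi',\qquad \operatorname{tr}\xi=\xi+\xi',\qquad \|\xi\|=\max(|\xi|,|\xi'|)=|p|+|q|\sqrt2 .$$

A nonzero $\xi\in\mathcal O$ has $|\operatorname{Nm}\xi|\ge1$, with equality exactly for units. Let $\omega=3+2\sqrt2$, so that $5<\omega<6$. The squares of units form the group $U=\{\omega^i:i\in\mathbb Z\}$, and $u'=1/u$ for $u\in U$.

Let $A_a\subseteq\mathbb N$ be the set enumerated by the $a$th Turing machine. We use the single-fold representation theorem of Matiyasevich (1974), applied to $\{(a,j):j\in A_a\}$. It provides an integer polynomial $P$ such that, for all $a,j\in\mathbb N$, the system

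$$P(a,x_1,\dots,x_\nu)=0,\qquad x_2=2^{x_1},\qquad x_3=j\tag{4}$$

has exactly one solution in $\mathbb N^\nu$ if $j\in A_a$, and none otherwise. Given an integer $b\ge100$ and $j\in A_a$, define from this solution

$$y_j=(a+b+x_1+\dots+x_\nu)^4\ge\max(b^4,j).$$

We need to remove the exponential from (4) and pass to $\mathcal O$. Hilbert's tenth problem over $\mathcal O$ is undecidable (Denef, 1975), but keeping our expectations finite also requires control of the size of solutions. The congruences below adapt classical devices of Robinson (1952) and Denef.

**Lemma 2** *Let $V\ge100$, $f,\tilde f\in U$ and $x\in\mathcal O$. Assume that $\operatorname{tr}f\ge V^5/6$, $\|\tilde f\|\le e^{2V^2}$ and $\|x\|\le V$. If $\tilde f\equiv1+x(f-1)\pmod{(f-1)^2}$, then $x\in\mathbb Z$ and $\tilde f=f^x$.*

**Proof:** Write $f=\omega^i$ and $\tilde f=\omega^j$, where $i\neq0$. Both are congruent to 1 modulo $f-1$, so $f-1$ divides $\omega^{\gcd(i,j)}-1$. The quantity $|\operatorname{Nm}(\omega^k-1)|=\operatorname{tr}\omega^k-2$ is positive and strictly increasing for $k\ge1$. Hence $\gcd(i,j)=|i|$, and $\tilde f=f^k$ for an integer $k$ with $|k|\le2V^2$.

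For every integer $k$ we have $f^k\equiv1+k(f-1)\pmod{(f-1)^2}$. So $f-1$ divides $x-k$. But $|\operatorname{Nm}(x-k)|\le9V^4<\operatorname{tr}f-2$, which forces $x=k$. ■

**Lemma 3** *There is a fixed finite system $\Sigma$ of integer polynomial equations in $\chi_1,\dots,\chi_n$ with the following properties. Let $a\ge0$ and $b\ge100$ be integers. Consider solutions in $\mathcal O^n$ with $\chi_1=a$ and $\chi_2=b$, and write $\gamma=\chi_3$.*

*(a) Every solution has $\gamma>0$. If a solution has $\max_i\|\chi_i\|\le\exp(\gamma^{-2})$, then $1/\gamma\le y_j$ for some $j\in A_a$.*

*(b) For each $j\in A_a$ there is a solution with $\gamma\le12/y_j$ and $\max_i\|\chi_i\|\le\exp(\sqrt{y_j})$.*

**Proof:** Write $\xi\succeq\tilde\xi$ if $\xi-\tilde\xi$ is a sum of four squares in $\mathcal O$. This implies $\xi\ge\tilde\xi$ and $\xi'\ge\tilde\xi'$, and it holds whenever $\xi-\tilde\xi\in\mathbb N$. The condition $u\in U$ is expressed by $u=\sigma^2$ and $\sigma\tilde\sigma=1$, and then $\operatorname{tr}u=\sigma^2+\tilde\sigma^2$. A congruence is expressed with an unknown quotient. With these auxiliary unknowns, let $\Sigma$ be

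$$\begin{gathered}
P(a,x)=0,\qquad x_i\succeq0,\qquad y=(a+b+\textstyle\sum_ix_i)^4,\qquad \mu^2-6\mu+1=0,\\
\gamma,g,u,u_1,\dots,u_\nu\in U,\qquad y\succeq\operatorname{tr}\gamma,\qquad y\succeq\operatorname{tr}g,\qquad \operatorname{tr}u\succeq y^5,\\
u_i\equiv1+x_i(u-1)\pmod{(u-1)^2}\qquad(1\le i\le\nu),\\
gu_1\equiv1+x_1(\mu u-1)\pmod{(\mu u-1)^2},\qquad x_2\equiv u_1\pmod{u-2}.
\end{gathered}$$

(a) Elements of $U$ are positive. Put $V=\|y\|\ge b^4$. Then $\|x_i\|\le V$ and $\operatorname{tr}u\ge V^5$. Also $1/\gamma\le y\le V$, so by hypothesis every unknown has $\|\cdot\|\le e^{V^2}$. Since $\mu=\omega^{\pm1}$, we have $\operatorname{tr}(\mu u)\ge V^5/6$.

Lemma 2 now gives $x_i\in\mathbb N$, $u_1=u^{x_1}$ and $g=\mu^{x_1}$. Consequently $y\in\mathbb N$ and $2^{x_1}\le\operatorname{tr}g\le y$. The last congruence shows that $u-2$ divides $x_2-2^{x_1}$. The norm of the latter is at most $y^2$, whereas $|\operatorname{Nm}(u-2)|=2\operatorname{tr}u-5>y^2$. Thus $x_2=2^{x_1}$. By (4), $j=x_3$ belongs to $A_a$ and $y=y_j$.

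(b) Take $x$ from (4), and put $y=y_j=B^4$ and $\mu=\omega$. Let $u$ be the least positive power of $\omega$ with $\operatorname{tr}u\ge y^5$, so that $\operatorname{tr}u\le6y^5$. Put $u_i=u^{x_i}$ and $g=\omega^{x_1}$. Then $\operatorname{tr}g\le2x_2^3\le y$. Choose $\gamma\in U$ with $y/12<1/\gamma\le y/2$. All the conditions hold.

The quotients in the congruences have the forms $\sum_{i=2}^k\binom ki(f-1)^{i-2}$ and $\sum_{i<k}u^i2^{k-1-i}$, with $k\le B$ and $\|f\|\le36y^5$. Hence every unknown has $\|\cdot\|\le(40y^5)^B$. This is at most $e^{B^2}$, because $B\ge100$. ■

## 4 Uncomputability of expectation

A test sees a number $\xi\in\mathcal O$ only through $[\xi]:=e^\xi-1$, and can recover $\xi$ accurately when $\xi$ is tiny. We therefore present a solution of $\Sigma$ as $\xi_i=\chi_iv$, where $v$ is a tiny unit. The difficulty is to certify that $v$ is a unit, since otherwise the ratios $\xi_i/v$ need not lie in $\mathcal O$.

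The input distribution provides the certificate. Among numbers of a given small magnitude, those of larger norm have proportionally larger coordinates, and so are less probable. We make the inputs contain $v^{18}$, and tune the conditional mean of $Y$ so that it compensates for the improbability of this number only when $v$ is a unit.

### 4.1 The network

The vector $z$ consists of $t$, three slack coordinates, and four coordinates for each of $v,\rho,\zeta,\xi_1,\dots,\xi_n\in\mathcal O$. Each of these numbers is written as $p-q\sqrt2$, where $p$ and $q$ are each a difference of two coordinates. A number $\xi$ represented in $z$ has $\|\xi\|\le2|z|$. Conversely, any $\xi\in\mathcal O$ can be represented by coordinates with sum at most $\|\xi\|$.

The equations $\Phi_i(z)=0$ express

$$q(v)\ge1,\qquad1\le q(\zeta)\le ht,\qquad\xi_1=av,\qquad\xi_2=bv,\tag{5}$$

where the integer $h$ is chosen below.

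Let $\mathcal F$ consist of the polynomial $\rho-v^{18}$ and the homogenizations $v^{\deg F}F(\xi_1/v,\dots,\xi_n/v)$ of the equations $F=0$ in $\Sigma$. Let $D$ be their largest degree, and put

$$J=36(D+2),\qquad\Lambda(\xi)=\sum_{k=1}^J(-1)^{k-1}[\xi]^k/k .$$

The tests are

$$\begin{aligned}
&\text{(T1)}\quad e^{t/36}[\xi] &&\text{for }\xi\in\{v,\rho,\xi_1,\dots,\xi_n\},\\
&\text{(T2)}\quad (J!)^De^{(D+1)t}F(\Lambda(v),\Lambda(\rho),\Lambda(\xi_1),\dots,\Lambda(\xi_n))&&\text{for }F\in\mathcal F,\\
&\text{(T3)}\quad e^t[\rho][\zeta],\\
&\text{(T4)}\quad e^t[v]^{17}[\xi_3].
\end{aligned}$$

Each is an integer combination of exponentials of linear forms over $\mathbb Q(\sqrt2)$. The numbers $d$, $I$, $C$ and $m$ are absolute constants.

Given $a$, $\lambda$ and $W\ge4m$, apply Lemma 1 with

$$M=C\lambda W,\qquad h=1080MW,\qquad\beta=b\ge\max(a,h).$$

We will take $b$ large. Throughout this section, asymptotic notation refers to $b\to\infty$ with $a,\lambda,W$ fixed, and is uniform in the point $(z,Z)$ and in $j\in A_a$. The implied constants can be computed from $\mathcal F,a,\lambda,W$, and hence so can a sufficiently large $b$.

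**Lemma 4** *Assume that $t>b$, that $|z|\le e^t$, and that the tests (T1) have absolute value below 1. Let $F\in\mathcal F$. If $F(v,\rho,\xi_1,\dots,\xi_n)=0$, the corresponding test (T2) is $o(1)$. Otherwise its absolute value exceeds 1 for large $b$.*

**Proof:** Each argument $\xi$ has $|[\xi]|<e^{-t/36}$. The series for $\xi=\ln(1+[\xi])$ gives $|\Lambda(\xi)-\xi|\le e^{-(D+2)t}$. As $F$ is Lipschitz on $[-1,1]^{n+2}$, the test equals

$$(J!)^De^{(D+1)t}F(v,\rho,\xi_1,\dots,\xi_n)+O(e^{-t}).$$

This value of $F$ lies in $\mathcal O$, and its conjugate is $O(e^{Dt})$. If it is nonzero, its absolute value is therefore $\Omega(e^{-Dt})$. ■

### 4.2 From large contributions to solutions

Put $s=|z|+|Z|$, and call $(z,Z)$ *heavy* if $cS(z,Z)>\frac12s\ln s$, with $0\ln0=0$.

**Proposition 5** *For large $b$, every heavy point has $s\le e^{y_j}$ for some $j\in A_a$. The points that are not heavy contribute at most $1+o(1)$ to $EY$.*

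**Proof:** A heavy point has $S>0$. By Lemma 1, it satisfies $Z=Mz$ and (5), it has $t>b$, and all tests have absolute value below 1. Since $S\le e^t$ and $c\le2/W$,

$$s\ln s<4e^t/W.\tag{6}$$

In particular $|z|\le s\le e^t$. By (5), $v\ne0$. Lemma 4 shows that $\rho=v^{18}$ and that the ratios $\chi_i=\xi_i/v$ solve $\Sigma$ in $\mathbb Q(\sqrt2)$, with $\chi_1=a$ and $\chi_2=b$.

We next show that $v$ is a unit. By (5), $\zeta\ne0$. If $|\zeta|\le1$, then $|\zeta'|\le1+2\sqrt2\,q(\zeta)\le4ht$. So in all cases $|\zeta|\ge1/(4ht)$, and (3) gives $|[\zeta]|\ge1/(8ht)$. Since $[\rho]=(1+o(1))\rho$, test (T3) yields $e^t|\rho|\le9ht$. On the other hand,

$$s\ge M|z|\ge\frac{M|\rho'|}2=\frac{M|\operatorname{Nm}v|^{18}}{2|\rho|}.$$

Thus $s\ge e^t/(18ht)$, and so $\ln s\ge t/2$. Substituting these bounds on $s$ and $\ln s$ in (6) gives

$$\frac{MWt}{16}\,|\operatorname{Nm}v|^{18}<e^t|\rho|\le9ht.\tag{7}$$

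Hence $|\operatorname{Nm}v|^{18}<144\cdot1080<2^{18}$. So $v$ is a unit, and all $\chi_i$ lie in $\mathcal O$.

Test (T4) equals $(1+o(1))e^t\rho\gamma$, so $e^t|\rho|\gamma\le2$. By (7) and $MW\ge32$, we have $e^t|\rho|>2t$. Therefore $t<1/\gamma$. As $\|1/v\|=\|v\|$,

$$\|\chi_i\|\le\|\xi_i\|\,\|v\|\le4e^{2t}\le e^{t^2}\le\exp(\gamma^{-2}).$$

Lemma 3(a) gives $t<y_j$ for some $j\in A_a$, and so $s\le e^{y_j}$.

For the second statement, the points with $S\le0$ contribute at most 1. All other points have $s>b$. The total $|z|+|Z|$ is Poisson with mean $2d\lambda$, so it equals $s$ with probability at most $(2ed\lambda/s)^s$. The points with $S>0$ that are not heavy thus contribute at most $\sum_{s>b}(2ed\lambda/\sqrt s)^s=o(1)$. ■

### 4.3 From solutions to large contributions

**Proposition 6** *For large $b$, we have $EY\ge y_j$ for every $j\in A_a$.*

**Proof:** Put $y=y_j$ and take the solution $\chi$ from Lemma 3(b). Since $18\ln\omega<32$, there is a negative power $v$ of $\omega$ such that

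$$\rho:=v^{18}=e^{-R},\qquad y^{3/4}\le R\le y^{3/4}+32 .$$

Set $\xi_i=\chi_iv$. Choose $\zeta\in U$ with $hR/6<1/\zeta\le hR$, and let $t=\lfloor\ln(1/(3\rho\zeta))\rfloor$. Then

$$\tfrac19<e^t\rho\zeta\le\tfrac13,\qquad e^t\ge\frac{hRe^R}{54},\qquad b^3\le R\le t\le R+\ln(hR).\tag{8}$$

The conditions (5) hold, because $1\le q(\omega^{-i})\le\omega^i$ for $i\ge1$. Represent each number using the smallest possible coordinates, and put $Z=Mz$. The coordinates of $\rho$ sum to at most $e^R$. All others are $O(e^{\sqrt y+R/18}+ht)=o(e^R)$. Hence $|z|\le2e^R\le e^t$.

We now bound the terms subtracted in (2).

- The tests (T1) are $O(e^{t/36+\sqrt y-R/18})=o(1)$.
- The tests (T2) are $o(1)$ by Lemma 4.
- Test (T3) is positive and at most $1/3+o(1)$ by (8).
- Test (T4) is $(1+o(1))e^t\rho\gamma=O(hR/y)=o(1)$.
- The term $e^{2(b-t)/(Mb)}$ is $o(1)$, because $t\ge b^3$.

So $S\ge e^t/2$, and (8) gives

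$$cS\ge\frac{hRe^R}{108W}=10MRe^R.$$

Also $s\le4Me^R$, so $\ln s\le2R$. The negative logarithm of the probability of $(z,Z)$ is at most $2d\lambda+s\ln s\le9MRe^R$. This single point therefore contributes at least $\exp(MRe^R)\ge y$ to $EY$. ■

### 4.4 The main theorem

**Theorem 7** *There are an integer $N_0$ and an algorithm with the following property. Given integers $a\ge0$, $N\ge N_0$ and $H\ge2$, and a rational $\tau>0$, the algorithm outputs a $\tau$-weak three-layer Poisson network of width $N$ with parameters in $\mathbb Q(\sqrt2)$. All nodes other than $Y$ have mean in $[1/2,2]$, we have $E|\eta_Y|\le1/H$, and:*

*(a) if $A_a$ is empty, then $|EY-1|\le1/H$;*

*(b) if $A_a$ is finite and nonempty, then $\max(H,\max A_a)\le EY<\infty$;*

*(c) if $A_a$ is infinite, then $EY=\infty$.*

**Proof:** Take $N_0=m$, $\lambda=\lfloor N/m\rfloor$ and an integer $W\ge\max(2mH,4m/\tau)$. Then $2/(\lambda W)\le\tau/N$ and $2m/W\le1/H$. Compute $b\ge H$ large enough for Propositions 5 and 6, with the $o(1)$ in Proposition 5 at most $1/H$. Lemma 1 gives the stated properties of the network, and $EY\ge1-1/H$.

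By Proposition 5, there are no heavy points if $A_a$ is empty, and only finitely many if $A_a$ is finite. This proves the upper bounds. The lower bounds in (b) and (c) follow from Proposition 6, since $y_j\ge\max(b,j)$. ■

For fixed $H$ and $\tau$, the node $Y$ has $\Theta(N)$ parents, with weights of magnitude $\Theta(1/N)$. The bound on $E|\eta_Y|$ shows that, for large $H$, its conditional mean $e^{\eta_Y}$ concentrates at 1 in all three cases.

**Corollary 8** *Fix $L\ge3$, $N\ge N_0$ and a rational $\tau>0$, and consider $\tau$-weak Poisson networks with parameters in $\mathbb Q(\sqrt2)$.*

*(a) Even under the promise that $EY<\infty$, no algorithm distinguishes $|EY-1|\le1/H$ from $EY\ge H$, for any fixed integer $H\ge2$. Under the same promise, no algorithm outputs a finite upper bound on $EY$.*

*(b) Deciding whether $EY<\infty$ is $\Sigma^0_2$-complete.*

**Proof:** A layer with zero parameters consists of independent unit-mean Poisson variables, so Theorem 7 extends to every $L\ge3$. Given a Turing machine, compute $a$ such that $A_a$ consists of its running time if it halts, and is empty otherwise. Either algorithm in (a) would decide halting, the second by bounding the running time.

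The set $\{a:A_a\text{ is finite}\}$ is $\Sigma^0_2$-complete (Soare, 1987), which gives hardness in (b). For membership, $EY$ is a series of nonnegative, uniformly computable terms. It is finite exactly when some integer bounds all its partial sums. ■

## 5 Networks with rational parameters

We now show that Theorem 7 needs irrational parameters, and that rational ones still preclude efficient approximation. The next lemma uses the dominant-term reasoning familiar from the theory of the reals with powers of a single base (van den Dries, 1985; Gallego-Hernández and Mansutti, 2025). We include the short proof.

**Lemma 9** *Let $r=e^{1/D}$ for a positive integer $D$. Let $F(z)=\sum_\alpha c_\alpha r^{\alpha\cdot z}$ be a finite sum, with $\alpha\in\mathbb Z^n$ and $c_\alpha\in\mathbb Q[r,1/r]$. One can compute a formula of Presburger arithmetic that defines $\{z\in\mathbb Z^n:F(z)\ge0\}$.*

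**Proof:** Signs in $\mathbb Q[r,1/r]$ are decidable, because $r$ is computable and transcendental. This settles the case $n=0$. It also lets us assume that the $\alpha$ are distinct, that the $c_\alpha$ are nonzero, and that the sum is nonempty.

Choose an integer $k$ with $r^k\min|c_\alpha|>\sum|c_\alpha|$. Consider the finitely many hyperplanes $(\alpha-\tilde\alpha)\cdot z=j$, where $\alpha\ne\tilde\alpha$ and $j$ is an integer with $|j|<k$. Off these hyperplanes, the term with the largest $\alpha\cdot z$ determines the sign of $F$, and linear inequalities identify that term. The integer points of each hyperplane, if any, form a computable affine image of $\mathbb Z^{n-1}$. Substitute this parametrization and use induction on $n$. ■

**Theorem 10** *There is an algorithm that, given a Poisson network of any depth with rational parameters, decides whether $EY<\infty$ and, if so, computes $EY$ to any requested accuracy.*

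**Proof:** By (1) we may assume $L\ge3$, and $E(Y|X^{L-2}=z)=e^{S(z)}$ for a sum $S$ as in Lemma 9, with $D$ a common denominator of the parameters. Hence

$$\Gamma=\{(z,k)\in\mathbb N^{N+1}:S(z)\ge r^k\}$$

has a computable Presburger definition. By Ginsburg and Spanier (1966), we can effectively write $\Gamma$ as a finite union of sets $v_0+\mathbb Nv_1+\dots+\mathbb Nv_p$, with all $v_i\in\mathbb N^{N+1}$.

Suppose some $v_i$ with $i\ge1$ has a positive last coordinate. Then there are $z^0,z^1\in\mathbb N^N$ with $S(z^0+jz^1)\ge r^j$ for all $j$. With positive probability all layers before $L-2$ vanish, so $P(X^{L-2}=z^0+jz^1)\ge\exp\{-O(j\ln j)\}$. It follows that $EY=\infty$.

Otherwise we can read off a bound on $k$ over $\Gamma$, and hence an upper bound on $S$. To approximate $Ee^S$, sum over configurations of the first $L-2$ layers until the remaining probability is small enough. ■

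**Theorem 11** *Fix a rational $\tau>0$ and $L\ge3$. Consider $\tau$-weak Poisson networks with $L$ layers and rational parameters in which every node has mean in $[1/2,7]$. Unless $\mathrm P=\mathrm{NP}$, no deterministic polynomial-time algorithm approximates $EY$ with additive error below $1/2$ on all such networks of sufficiently large width.*

**Proof:** As before, it suffices to take $L=3$. We reduce from one-in-three satisfiability with $n$ variables (Schaefer, 1978). Let $z$ have coordinates $t$, $\tilde t$, and one for each literal. Impose $t=2\tilde t$ and $\tilde t=b$. Require the literals of each clause to sum to 1, and likewise each pair of complementary literals.

Apply Lemma 1 with no tests, $C=5$, $\lambda=1$, $N=m$, $W=\lceil4m\max(1,1/\tau)\rceil$ and $b=2M$. These numbers are polynomial in the size of the formula.

The points with $Z=Mz$ and all $\Phi_i(z)=0$ correspond to the satisfying assignments. Let $K$ be their number. They all have the same multiset of coordinates, and hence the same probability $\pi\le e^{-2d}\le2^{-n}$. Each contributes

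$$\Xi(\beta)=\pi\exp\big\{ce^{2b}\big(1-e^{2(\beta-2b)/(Mb)}\big)\big\},$$

so $K\Xi(\beta)\le EY\le K\Xi(\beta)+1$.

The function $\Xi$ is decreasing, and $\Xi(2b)=\pi$. At $\beta=b$ the expression in braces is at least $e^{2b}/(WM)\ge e^b$. Also $\ln(1/\pi)\le2d+s\ln s\le b^5$, since $s=(M+1)(3b+n)\le4b^2$. As $b\ge100$, we get $\Xi(b)>3$. The derivative of $\ln\Xi$ is at most $e^{2b}$ in absolute value. Bisection therefore finds, in polynomial time, rationals $\beta_0,\dots,\beta_n\in[b,2b]$ with $2\le2^j\Xi(\beta_j)\le3$.

If $K=0$, all $n+1$ resulting networks have $EY\in[1/2,1]$. If $2^j\le K<2^{j+1}$, the $j$th network has $EY\in[2,7]$. Run the supposed algorithm on every network, stopping it at its polynomial time bound. The formula is satisfiable exactly when some answer exceeds $3/2$. ■

## 6 Conclusions

Weak coupling makes conditional expectations concentrate, but for unbounded variables this does not suffice to approximate unconditional ones. In Poisson networks the gap opens at the third layer. It amounts to NP-hardness for rational parameters, and to uncomputability once $\sqrt2$ is allowed. By Theorem 11, assuming that all unconditional means lie in a fixed interval does not restore a polynomial-time guarantee, unless $\mathrm P=\mathrm{NP}$.

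These results leave intact the guarantees of Nguyen and Jordan for bounded variables. They also do not apply when a moderate bound on $EY^2$ is known, since forward sampling then estimates $EY$. Our hard networks are worst-case objects: they rely on exact cancellation, and the constant $N_0$ is enormous. We do not know the smallest width at which undecidability occurs, or whether a single network with algebraic parameters can have a finite mean that is a noncomputable real number.
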